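\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\Sweep}{\operatorname{Sweep}}
\newcommand{\Solve}{\operatorname{Solve}}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title[Kaczmarz methods with limited storage]{The optimal convergence factor of affine randomized Kaczmarz methods with limited storage}
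\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The variance-reduced randomized Kaczmarz method converges linearly on an inconsistent $m\times n$ system from sampled rows alone, but it stores one number for each row. We determine what can be achieved with less. We consider all methods that sample rows independently at each step and keep $s$ real numbers, with updates and output that are affine in these numbers. The coefficients may depend arbitrarily on the step, the matrix, and the sampled data. For uniform sampling of single rows, every matrix without zero rows, and \emph{almost every} right-hand side, we prove two statements. If the coefficients do not change with the step and $s<m$, then the method does not converge in mean square. With arbitrary coefficients, its mean-square convergence factor is at least $\exp(-s/(m-1)^2)$. When $A^\top A$ and the number of steps are known in advance, tracking residuals on a moving window of rows attains the factor $\exp(-(1+o(1))s/m^2)$ for $n\ll s\ll m$, so the bound is sharp including its constant. When $A^\top A$ is unknown, a recursive version attains the optimal high-accuracy iteration complexity $(m^2/s)\log(1/\varepsilon)$ up to a factor $O(\log\log(1/\varepsilon))$, for normalized rows, scaled condition number at most $m^2/s$, and $n\log\log(1/\varepsilon)\lesssim s\le m$. The lower bounds extend to arbitrary sampling.
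\end{abstract}

\maketitle

\section{Introduction}

Our subject is the computation of the minimum-norm least-squares solution $A^\dagger b$ of a possibly inconsistent system
\begin{equation}\label{main-prob}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
whose equations are presented one at a time in independent random draws. For consistent systems, the randomized Kaczmarz (RK) method \cite{SV09} needs only the $n$ numbers of its iterate, and it reduces the mean-square error at each step by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$. For inconsistent systems it stalls at a positive error \cite{Nee10}. Averaging or decreasing stepsizes restore convergence with $O(n)$ storage, but the error after $k$ steps is then of order $1/k$ \cite{EGW24,Whi26}.

Xie, Qi, and Han \cite{XQH26} recently obtained linear convergence for general systems, using sampled rows and constant stepsizes. Their variance-reduced RK (VRRK) method, a form of SAGA \cite{DBL14}, keeps a table of $m$ residuals. This table is as long as a column of $A$. Yet one of the main motivations for row-action methods, in \cite{XQH26} as in \cite{EGW24,Whi26}, is the case in which a column does not fit in memory.

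Two questions follow. Is the table necessary? And if only $s\ll m$ numbers can be kept, what is the best convergence factor? Oracle lower bounds do not answer them, since such bounds do not charge for storage. Lower bounds for machines with finitely many bits do not answer them either, since a convergence factor describes the limit of high accuracy in real arithmetic.

\subsection{Our contribution}

We answer both questions for \emph{affine methods}, whose updates and output are affine functions of the $s$ stored numbers (Definition \ref{def-affine}). This class contains RK and its relaxed, averaged, momentum, and table-based variants with any prescribed parameters. In the summary below, single rows are sampled uniformly, $A$ has no zero rows, and errors are measured in mean square.

\begin{itemize}
\item[1.] We prove that, for every $A$ and almost every $b$, an affine method with $s$ registers has convergence factor at least
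\[
\exp\bigl(-s/(m-1)^2\bigr)
\]
(Theorem \ref{thm-lower}). The method may know $A$ and the number of steps. The bound has a nonasymptotic form, and it extends to arbitrary sampling. It holds for typical right-hand sides of each given matrix, however well conditioned, and needs no specially constructed instance.

\item[2.] We prove that an affine method with constant coefficients and $s<m$ fails to converge for almost every $b$ (Theorem \ref{thm-stationary}). Hence the $m+2n$ registers of VRRK are optimal in this class up to the additive term $2n$. The threshold $m$ also holds for nonlinear fixed-point methods whose fixed point depends continuously on $b$ (Proposition \ref{prop-nonlinear}).

\item[3.] We show that the first bound is sharp. If $A^\top A$ and the number of steps are known, residual tracking on a moving window attains the factor $\exp(-(1+o(1))s/m^2)$ for $n\ll s\ll m$ (Theorem \ref{thm-upper}). For unknown $A^\top A$ we give a row-action method with $\ell+O(n\log\log(1/\varepsilon))$ registers, for any $\ell\le m$. For normalized rows it reaches accuracy $\varepsilon$ in
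\[
O\left(\left(\frac{\|A\|_F^2}{\sigma_{\min}^2(A)}+\frac{m^2}{\ell}\log\log\frac1\varepsilon\right)\log\frac1\varepsilon\right)
\]
steps (Theorem \ref{thm-general}).
\end{itemize}

In other words, an affine method that stores a small fraction $s/m$ of a column needs about $m/s$ epochs for each factor $e$ of accuracy. The restriction to affine updates cannot simply be removed from the first statement; see Remark \ref{rem-scope}.

\subsection{Related work}

\subsubsection{Row-action and variance-reduced methods}
The randomized extended Kaczmarz method \cite{ZF13} converges linearly, but it reads columns and stores an $m$-vector. SAG \cite{LSB12}, SAGA \cite{DBL14}, and VRRK keep one table entry for each row. SVRG \cite{JZ13} avoids the table by making full passes, which are not available in our model. Epperly, Goldshlager, and Webber \cite{EGW24} showed that no row-access method improves on the rate $1/k$ uniformly in $m$. Their argument rests on entries of $b$ that are never read. Our bounds concern a fixed system whose rows are each read arbitrarily often.

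\subsubsection{Lower bounds for finite sums}
The bounds in \cite{WS16,AS16,HLOY18} count oracle calls on worst-case problems and do not restrict storage. Our class is in the spirit of the oblivious linear iterative methods of Arjevani and Shamir \cite{AS16}, with arbitrary dependence on the sampled data and a bound on the dimension of the state. If the index of the sampled component is hidden, on the order of $m^2$ samples are needed for high accuracy \cite{Arj17,ADJL20}. Here the index is always revealed. The question of the smallest state of a fixed-point method was studied for resolvent splitting by Ryu \cite{Ryu20} and by Malitsky and Tam \cite{MT23}. Section \ref{sec-stationary} treats its counterpart for sampled rows.

\subsubsection{Time--space trade-offs}
The closest earlier results are in the random-query model of Raz and Zhan \cite{RZ20}. They showed that a zero-error algorithm with $S$ bits of memory needs $\Omega(m^2/(S+\log m))$ random queries to compute the parity or the majority of $m$ bits. Dinur \cite{Din23} extended this to bounded error, up to logarithmic factors. The scale ``$m^2$ divided by storage'' is thus due to these works. They bound the cost of computing a Boolean function with finitely many states. Our result is for real registers of unlimited precision, and it shows that this cost recurs for every further digit of mean-square accuracy. The proofs are different, since a real register carries no entropy bound. Memory lower bounds of another kind, governed by the number of unknowns, appear in \cite{SSV19,MSSV22,OAI26}.

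\subsection{Organization}
Section 2 describes the model. Section 3 states the lower bounds, and Section 4 gives the methods that match them. Section 5 concludes. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$ and assume $m\ge2$. The $i$-th row of $A$ is $a_i\in\R^n$, the $i$-th unit vector of $\R^m$ is $e_i$, and $b_{\cI}$ lists the entries of $b$ indexed by $\cI\subseteq[m]$. The smallest nonzero singular value of $A$ is $\sigma_{\min}(A)$. We assume throughout that $A$ has no zero rows; its rank is arbitrary. Since $A^\dagger e_i=(A^\top A)^\dagger a_i$, we have
\begin{equation}\label{def-nu}
\nu:=\min_{i}\|A^\dagger e_i\|_2\ge\frac{\min_i\|a_i\|_2}{\|A\|_2^2}>0 .
\end{equation}
Unless otherwise indicated, $\E$ is the expectation over the sampled rows for a fixed system. ``Almost every'' refers to Lebesgue measure, and $\log$ is the natural logarithm.

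\subsection{Arbitrary sampling}
As in \cite{XQH26}, the batches $\cI_0,\cI_1,\ldots\subseteq[m]$ are drawn independently from a distribution $\cD$, which may depend on $A$ but not on $b$. Put $p_i=\PP(i\in\cI_k)$, $q_{ij}=\PP(i,j\in\cI_k)$, $p=(p_i)$, and $Q=(q_{ij})$. We assume $0<p_i<1$ for all $i$. The sampling enters the lower bound through
\begin{equation}\label{def-Gamma}
\Gamma:=\sum_{i=1}^m\frac{1-p_i}{p_i},\qquad
\omega:=\min\bigl\{t:\ Q-pp^\top\preceq t\,\diag\bigl(p_i(1-p_i)\bigr)\bigr\}.
\end{equation}
Thus $\omega$ is the largest eigenvalue of the correlation matrix of the events $\{i\in\cI_k\}$. Two cases are of particular interest.
\begin{itemize}
\item[(1)] If each batch is a single row, then $Q=\diag(p)$ and $\omega\le1/(1-\max_ip_i)$.
\item[(2)] If the batch is a uniformly random subset of size $\beta<m$, then $\omega=m/(m-1)$ and $\Gamma=m(m-\beta)/\beta$. For $\beta=1$ this gives $\omega/\Gamma=1/(m-1)^2$.
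\end{itemize}

\subsection{Affine methods}

\begin{definition}\label{def-affine}
An \emph{affine method} with $s\ge1$ registers and $K$ steps computes
\begin{equation}\label{iteration}
z^{k+1}=M_k(\cI_k,b_{\cI_k})\,z^k+u_k(\cI_k,b_{\cI_k})\quad(0\le k<K),\qquad x^K=Cz^K+c,
\end{equation}
where $z^k\in\R^s$. The maps $M_k$ and $u_k$ are arbitrary Borel functions with values in $\R^{s\times s}$ and $\R^s$. These maps, the initial state $z^0$, the matrix $C\in\R^{n\times s}$, and the vector $c\in\R^n$ may depend on $A$, $\cD$, and $K$, but they have no further dependence on $b$. We write
\[
\cE_K(b):=\E\|x^K-A^\dagger b\|_2^2 .
\]
The method is \emph{stationary} if $M_k$, $u_k$, $z^0$, $C$, and $c$ are independent of $k$ and $K$.
\end{definition}

The step counter and all work within a step are free. RK with prescribed stepsizes is affine with $s=n$. Tail averaging and heavy-ball momentum use $s=2n$. Tail averaging is not stationary, because its weights depend on $K$. VRRK is stationary with $s=m+2n$, once its table and aggregate are initialized at zero. The one-step inequality that proves \cite[Theorem 3.2]{XQH26} applies unchanged to this initialization. Remark \ref{rem-init} discusses an initialization with $A^\top b$.

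\section{Lower bounds: A leave-one-out approach}

\subsection{The leave-one-out inequality}
Let $\E^{(i)}$ denote expectation when all batches are drawn from $\cD$ conditioned on not containing $i$, and put
\[
\mu_i:=\E^{(i)}[x^K].
\]
The vector $\mu_i$ does not depend on $b_i$, so it is usually far from $A^\dagger b$. The classical way to exploit this is the argument of Chapman and Robbins \cite{CR51}. One writes $\mu_i-x=\E[\psi\,(x^K-x)]$, where $\psi$ is the likelihood ratio, and applies the Cauchy--Schwarz inequality. Since $\E\psi^2=(1-p_i)^{-K}$, this gives only the factor $1-p_i$, whatever the storage.

We replace the likelihood ratio by a signed weight $\psi_i$ that is only required to give the correct mean of the $s$ registers. Its second moment grows in proportion to the part of $\psi_i$ that lies in the span of the registers. The centered weights of different rows are almost orthogonal, so this span captures at most about $s$ of them at any time. This yields the following inequality.

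\begin{prop}\label{prop-loo}
Let $w_i=(1-p_i)/(p_i\Gamma)$, so that $\sum_iw_i=1$. For every affine method with $s$ registers and $K$ steps, every $b\in\R^m$, and every $x\in\R^n$,
\[
\E\|x^K-x\|_2^2\ \ge\ \frac{\exp(-\omega sK/\Gamma)}{e\,(1+mK/\Gamma)}\ \prod_{i=1}^m\|\mu_i-x\|_2^{2w_i}.
\]
\end{prop}

\subsection{The convergence factor}
We can now state the main result.

\begin{theorem}\label{thm-lower}
Let $A$ have no zero rows, and let $\nu$, $\Gamma$, and $\omega$ be as in \eqref{def-nu} and \eqref{def-Gamma}.
\begin{itemize}
\item[(a)] Fix an affine method with $s$ registers and $K$ steps. Let $b$ be uniformly distributed on a cube $b^\circ+[-\sigma,\sigma]^m$, and let $0<\delta<1$. With probability at least $1-\delta$ over $b$,
\[
\cE_K(b)\ \ge\ \frac{\delta^4\sigma^2\nu^2}{44\,(1+mK/\Gamma)}\,\exp\left(-\frac{\omega sK}{\Gamma}\right).
\]
\item[(b)] Choose for each $K$ an affine method with $s$ registers and $K$ steps. Then for almost every $b\in\R^m$,
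\[
\liminf_{K\to\infty}\ \cE_K(b)^{1/K}\ \ge\ \exp(-\omega s/\Gamma).
\]
\end{itemize}
For uniform sampling of single rows, $\omega s/\Gamma=s/(m-1)^2$. Both statements remain true if each method is chosen at random, independently of $b$ and of the batches, and $\cE_K$ is also averaged over this choice.
\end{theorem}

\begin{remark}
Suppose that the rows have equal norms, so that RK samples uniformly, and let $\kappa=\|A\|_F^2/\sigma_{\min}^2(A)$ be the scaled condition number. RK has the factor $1-1/\kappa$ on the subspace $\Range(A)$, which is a null set when the rank of $A$ is less than $m$. By Theorem \ref{thm-lower}, an affine method that attains this factor on a set of positive measure needs $s\ge(m-1)^2/\kappa$ registers. With $O(n)$ registers, no prescribed combination of stepsizes, momentum, and averaging gives a factor better than $1-O(n/m^2)$ on such a set.
\end{remark}

\subsection{Constant coefficients}\label{sec-stationary}
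VRRK uses constant parameters. For methods of this kind, a small state rules out convergence altogether.

\begin{theorem}\label{thm-stationary}
Let $A$ have no zero rows, and suppose that each batch contains at most $\beta$ rows. If a stationary affine method has $s<m/\beta$ registers, then the set of $b$ for which $\cE_K(b)\to0$ has measure zero.
\end{theorem}

For single rows the threshold is exactly $s=m$, since one may record the entries of $b$ as they arrive and apply $A^\dagger$ to the record. The proof attaches to a convergent method a determinant of degree at most $\beta s$ in $m$ sampling weights. For almost every $b$, this determinant must vanish whenever one weight is zero, which forces its degree to be at least $m$.

The same threshold holds for nonlinear updates, such as adaptive stepsizes, when the solution is encoded by fixed points in the manner of \cite{Ryu20}.

\begin{prop}\label{prop-nonlinear}
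Let $A$ have no zero rows, and let $\Phi_1,\dots,\Phi_m:\R^s\times\R\to\R^s$ and $X:\R^s\to\R^n$ be arbitrary maps. Suppose that, for all $b$ in an open cube, the maps $\Phi_i(\cdot,b_i)$ have a common fixed point $z(b)$ that depends continuously on $b$, and that each of their common fixed points $z$ satisfies $X(z)=A^\dagger b$. Then $s\ge m$.
\end{prop}

\begin{remark}\label{rem-init}
The algorithms in \cite{XQH26} receive $A^\top b$ at the start. For a method that otherwise sees $A$ only through the sampled rows, this vector does not remove the lower bounds. Fix $\cD$ and a system with $\langle a_i,A^\dagger b\rangle\ne0$ for all $i$. The systems with rows $(t_ia_i,\,b_i/t_i)$ all have the same vector $A^\top b$, and their solutions $x^*(t)$ satisfy
\[
\frac{\partial x^*}{\partial t_i}(1,\dots,1)=-2\langle a_i,A^\dagger b\rangle\,A^\dagger e_i\ne0 .
\]
So on a small cube around $(1,\dots,1)$ there is $\nu'>0$ such that changing one parameter by $h$ moves the solution by at least $\nu'|h|$. This is the only property of the map $b\mapsto A^\dagger b$ used in the proofs of Theorems \ref{thm-lower} and \ref{thm-stationary}. Both theorems therefore hold on this cube, with $t$ and $\nu'$ in place of $b$ and $\nu$.
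\end{remark}

\begin{remark}\label{rem-scope}
The assumptions of Theorem \ref{thm-lower} matter. With cyclic access to the rows, one pass gives $A^\top b$ exactly. With uniform sampling, a nonlinear method can wait for row $1$, then for row $2$, and so on, using $n$ numbers and one counter. It needs $m^2$ steps on average to assemble $A^\top b$, but if it knows $A^\top A$, its asymptotic factor is $1-1/m$. Written in the form \eqref{iteration}, the counter occupies $m$ indicator registers. Finally, the theorem concerns the mean-square error, as do the guarantees in \cite{SV09,XQH26}. It makes no claim about almost sure rates.
\end{remark}

\section{Matching methods: Windowed residual tracking}

\subsection{Tracking a window of rows}
To attain the lower bound, we apply the table update of \cite{XQH26,DBL14} to only $\ell$ rows at a time. Let $L>0$. For $i=1,\dots,m$ in turn, give row $i$ a window $W_i$ of $\lceil L/p_i\rceil$ consecutive steps, in the table slot $j(i)\in[\ell]$ that becomes free first. This is Graham's list scheduling \cite{Gra66}. The schedule is fixed in advance and is part of the coefficients. For uniform sampling it simply visits consecutive blocks of $\ell$ rows. Its length is governed by
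\begin{equation}\label{def-Theta}
\Theta_\ell:=\frac1\ell\sum_{i=1}^m\frac1{p_i}+\frac1{\min_ip_i}.
\end{equation}

Algorithm \ref{alg-sweep} estimates $A^\top\rho$, where $\rho=b$ or $\rho=Ad$ for a stored vector $d$. In both cases $\rho_i$ can be evaluated when row $i$ is sampled.

\begin{algorithm}[htpb]
\caption{Windowed residual tracking, $\Sweep(\rho,L)$}\label{alg-sweep}
\begin{algorithmic}
\Require Distribution $\cD$, number of slots $\ell$, and $L>0$. Set $g=0\in\R^n$ and $\bar r=0\in\R^\ell$.
\State For $k=0,1,\ldots$ until all windows have ended:
\State \quad 1: For each $i$ whose window begins at step $k$, set $\bar r_{j(i)}=0$.
\State \quad 2: Draw $\cI_k\sim\cD$.
\State \quad 3: For each $i\in\cI_k$ with $k\in W_i$, set $g\leftarrow g+(\rho_i-\bar r_{j(i)})a_i$, then $\bar r_{j(i)}\leftarrow\rho_i$.
\Ensure The vector $g$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-upper}
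Let $s>n$, $\ell=s-n$, $K>m+1$, and $L=(K-m-1)/\Theta_\ell$. Then $x^K=(A^\top A)^\dagger\Sweep(b,L)$ is the output of an affine method with $s$ registers and $K$ steps, and for every $b$,
\[
\cE_K(b)\le\frac{\|b\|_2^2}{\sigma_{\min}^2(A)}\exp\left(-\frac{K-m-1}{\Theta_{s-n}}\right).
\]
\end{theorem}

This method uses $(A^\top A)^\dagger$ once, at the end. If $A$ has orthonormal columns, it uses nothing but the sampled rows.

\begin{remark}\label{rem-sharp}
Let $\exp(-\lambda_s)$ be the infimum of the convergence factors that affine methods with $s$ registers, one for each $K$, attain on sets of right-hand sides of positive measure. For uniform sampling of single rows and $s>n$, Theorems \ref{thm-lower} and \ref{thm-upper} give
\[
\frac{s-n}{m(m+s-n)}\ \le\ \lambda_s\ \le\ \frac{s}{(m-1)^2}.
\]
Thus $\lambda_s$ is of order $s/m^2$ for $2n\le s\le m$, and $\lambda_s=(1+o(1))s/m^2$ when $n/s\to0$ and $s/m\to0$. For nonuniform sampling of single rows,
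\[
\lambda_s=(1+o(1))\,\frac{s}{\sum_i1/p_i}
\]
whenever $\max_ip_i$, $n/s$, and $s/(\min_ip_i\sum_i1/p_i)$ tend to zero. In this range uniform sampling is asymptotically the best choice, whatever the row norms are.
\end{remark}

\subsection{General matrices}
We now remove the use of $(A^\top A)^\dagger$. Assume that single rows are sampled and that we know bounds
\[
L_{\cD}\ge\max_i\frac{\|a_i\|_2^2}{p_i},\qquad \kappa\ge\frac{L_{\cD}}{\sigma_{\min}^2(A)} .
\]
For the RK probabilities one may take $\kappa=\|A\|_F^2/\sigma_{\min}^2(A)$.

The inner loop of SVRG \cite{JZ13} solves $A^\top Ad=y$ to constant accuracy in $O(\kappa)$ steps. Ordinary iterative refinement would call for $\log(1/\varepsilon)$ accurate sweeps, at a total cost of order $\Theta_\ell\log^2(1/\varepsilon)$. We use instead the binary cascade that Kie{\l}basi\'nski \cite{Kie81} introduced for variable-precision arithmetic, with the window length in the role of the precision. Put $\varepsilon_j=2^{-2^j}/3$.

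\begin{algorithm}[htpb]
\caption{Cascaded windowed RK}\label{alg-cascade}
\begin{algorithmic}
\Require $\ell$, $L_{\cD}$, $\kappa$, and $\varepsilon\in(0,1/4]$.
\State Set $\alpha=1/(144L_{\cD})$, $N=\lceil10368\,\kappa\rceil$, and $J=\lceil\log_2\log_2(1/\varepsilon)\rceil$.
\State $\Solve_0(y)$: set $d^0=0$. For $k=0,\dots,N-1$, draw a row $i$ and set
\[
d^{k+1}=d^k-\alpha\bigl(p_i^{-1}\langle a_i,d^k\rangle a_i-y\bigr).
\]
\State \quad Return $N^{-1}\sum_{k<N}d^k$.
\State $\Solve_{j+1}(y)$: compute $d=\Solve_j(y)$ and $y'=y-\Sweep(Ad,\,4\log(1/\varepsilon_j))$.
\State \quad Return $d+\Solve_j(y')$.
\Ensure $\hat x=\Solve_J\bigl(\Sweep(b,\log(4/\varepsilon))\bigr)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-general}
Algorithm \ref{alg-cascade} is an affine method with at most $\ell+(2J+4)n$ registers. It takes $O\bigl((\kappa+J\Theta_\ell)\log(1/\varepsilon)\bigr)$ steps, and for every system \eqref{main-prob}, of any rank,
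\begin{equation}\label{accuracy}
\E\|\hat x-A^\dagger b\|_2^2\le\varepsilon\,\frac{\|b\|_2^2}{\sigma_{\min}^2(A)} .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor-complexity}
Let $A$ have unit rows, let single rows be sampled uniformly, and let $\kappa=\|A\|_F^2/\sigma_{\min}^2(A)$ and $\varepsilon\le(4000\,\kappa m^3)^{-2}$. If an affine method with $s$ registers and $K$ steps satisfies \eqref{accuracy} on at least half of the cube $[-1,1]^m$ by volume, then
\[
K\ge\frac{(m-1)^2}{4s}\log\frac1\varepsilon .
\]
If $(4J+8)n\le s\le m$ and $\kappa\le m^2/s$, then Algorithm \ref{alg-cascade} with $\ell=\lfloor s/2\rfloor$ uses at most $s$ registers and attains this bound up to a factor $O(\log\log(1/\varepsilon))$.
\end{corollary}

\section{Concluding remarks}

For affine methods with independent uniform sampling, storage determines the optimal mean-square convergence factor on inconsistent systems. Constant coefficients require $m$ registers, so the residual table of \cite{XQH26} cannot be compressed. Coefficients that vary with the step allow far fewer, and for $n\ll s\ll m$ the optimal exponent is then $(1+o(1))s/m^2$.

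Some gaps remain. We do not know whether the factor $\log\log(1/\varepsilon)$ in Theorem \ref{thm-general} is necessary when $A^\top A$ is unknown. Our bounds do not determine the leading constant when $s$ is comparable to $n$ or to $m$. It would also be useful to extend Theorem \ref{thm-lower} to a class of adaptive stepsize rules that excludes the counter of Remark \ref{rem-scope}.

\section{Appendix. Proof of the main results}

\subsection{Proof of Proposition \ref{prop-loo}}

Fix the method and $b$. We work in the finite-dimensional Hilbert space of real functions of $(\cI_0,\dots,\cI_{K-1})$, with inner product $\E[fg]$. Let $\mathcal G_k$ be the span of the constant $1$ and the $s$ coordinates of $z^k$, and let $\Pi_k$ be the orthogonal projection onto $\mathcal G_k$. Put
\[
\gamma_i=\frac{p_i}{1-p_i},\qquad
\eta_{i,k}=\frac{\mathbf 1\{i\notin\cI_k\}}{1-p_i}-1 .
\]
Then $\E\eta_{i,k}=0$, $\E\eta_{i,k}^2=\gamma_i$, and $w_i=1/(\gamma_i\Gamma)$. The definition of $\omega$ gives
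\begin{equation}\label{eta-cov}
\E\Bigl(\sum_it_i\eta_{i,k}\Bigr)^2\le\omega\sum_i\gamma_it_i^2\qquad\text{for all }t\in\R^m .
\end{equation}
Define the weights recursively by
\begin{equation}\label{def-psi}
\psi_{i,0}=1,\qquad \varphi_{i,k}=\Pi_k\psi_{i,k},\qquad
\psi_{i,k+1}=\psi_{i,k}+\eta_{i,k}\varphi_{i,k}.
\end{equation}
The variables $z^k$, $\psi_{i,k}$, and $\varphi_{i,k}$ are functions of $\cI_0,\dots,\cI_{k-1}$, so they are jointly independent of $\cI_k$. In particular, $(\psi_{i,k})_k$ is a martingale with mean one. Without the projection, \eqref{def-psi} would produce the likelihood ratio.

\begin{lemma}\label{lemma-mean}
For all $i$ and $k$, we have $\E[\psi_{i,k}z^k]=\E^{(i)}[z^k]$.
\end{lemma}

\begin{proof}
This holds for $k=0$. Assume it for $k$, and abbreviate the coefficients in \eqref{iteration} by $M$ and $u$; they are functions of $\cI_k$. By the definition of $\Pi_k$,
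\[
\E\varphi_{i,k}=\E\psi_{i,k}=1,\qquad \E[\varphi_{i,k}z^k]=\E[\psi_{i,k}z^k]=\E^{(i)}[z^k].
\]
By independence,
\[
\begin{aligned}
\E[\psi_{i,k+1}z^{k+1}]
&=\E[M]\,\E[\psi_{i,k}z^k]+\E[u]+\E[\eta_{i,k}M]\,\E[\varphi_{i,k}z^k]+\E[\eta_{i,k}u]\\
&=\E[(1+\eta_{i,k})M]\,\E^{(i)}[z^k]+\E[(1+\eta_{i,k})u].
\end{aligned}
\]
The factor $1+\eta_{i,k}$ is the density of the conditioned law of $\cI_k$ with respect to $\cD$. Hence the last line equals $\E^{(i)}[M]\,\E^{(i)}[z^k]+\E^{(i)}[u]=\E^{(i)}[z^{k+1}]$.
\end{proof}

\begin{lemma}\label{lemma-growth}
Let $V_{i,k}=\E(\psi_{i,k}-1)^2$. For each $k<K$ there are numbers $h_{i,k}\ge0$ such that
\[
V_{i,k+1}=V_{i,k}+\gamma_i(1+h_{i,k}V_{i,k})\qquad\text{and}\qquad\sum_{i=1}^mh_{i,k}\le\omega s .
\]
\end{lemma}

\begin{proof}
Martingale increments are orthogonal, so
\begin{equation}\label{V-rec}
V_{i,k+1}=V_{i,k}+\gamma_i\,\E\varphi_{i,k}^2 .
\end{equation}
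For $k=0$ we have $\varphi_{i,0}=1$, and we take $h_{i,0}=0$. Now let $k\ge1$, so that $V_{i,k}\ge\gamma_i>0$. Let $t\in\R^m$. Applying \eqref{eta-cov} at each step, conditionally on the earlier batches, we get
\[
\E\Bigl(\sum_it_i(\psi_{i,k}-1)\Bigr)^2
=\sum_{j<k}\E\Bigl(\sum_it_i\varphi_{i,j}\eta_{i,j}\Bigr)^2
\le\omega\sum_it_i^2\sum_{j<k}\gamma_i\E\varphi_{i,j}^2
=\omega\sum_it_i^2V_{i,k}.
\]
Put $\xi_i=(\psi_{i,k}-1)/\sqrt{V_{i,k}}$. We have shown that the linear map $t\mapsto\sum_it_i\xi_i$ has norm at most $\sqrt\omega$. Its adjoint has the same norm, that is,
\begin{equation}\label{bessel}
\sum_i\bigl(\E[f\xi_i]\bigr)^2\le\omega\,\E f^2\qquad\text{for every }f .
\end{equation}
Choose an orthonormal basis $1,f_1,\dots,f_d$ of $\mathcal G_k$, where $d\le s$, and set
\[
h_{i,k}=\sum_{j=1}^d\bigl(\E[f_j\xi_i]\bigr)^2 .
\]
Then $\E\varphi_{i,k}^2=1+h_{i,k}V_{i,k}$, and \eqref{V-rec} gives the first assertion. Summing \eqref{bessel} over $f_1,\dots,f_d$ gives the second.
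\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-loo}]
Let $\theta=1/(1+mK/\Gamma)\in(0,1]$. By Lemma \ref{lemma-growth} and the inequality $\log(1+t)\le t$,
\[
\frac1{\gamma_i}\log\frac{1+\theta V_{i,k+1}}{1+\theta V_{i,k}}
\le\frac{\theta+h_{i,k}\theta V_{i,k}}{1+\theta V_{i,k}}\le\theta+h_{i,k}.
\]
Sum over $i$ and $k$, and divide by $\Gamma$. Since $V_{i,0}=0$ and $mK\theta\le\Gamma$,
\[
\sum_iw_i\log(1+\theta V_{i,K})\le\frac{K(m\theta+\omega s)}{\Gamma}\le1+\frac{\omega sK}\Gamma .
\]
Moreover, $\E\psi_{i,K}^2=1+V_{i,K}\le(1+\theta V_{i,K})/\theta$. Hence
\begin{equation}\label{geo-mean}
\prod_i\bigl(\E\psi_{i,K}^2\bigr)^{w_i}\le e\,(1+mK/\Gamma)\exp(\omega sK/\Gamma).
\end{equation}
The output is affine in $z^K$ and $\E\psi_{i,K}=1$. So Lemma \ref{lemma-mean} gives $\mu_i-x=\E[\psi_{i,K}(x^K-x)]$, and the Cauchy--Schwarz inequality yields
\[
\|\mu_i-x\|_2^2\le\E\psi_{i,K}^2\cdot\E\|x^K-x\|_2^2 .
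\]
Raise this to the power $w_i$, multiply over $i$, and use \eqref{geo-mean}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
(a) Write $\E_b$ and $\PP_b$ for the uniform law on the cube, and put
\[
U_i=\frac{\|\mu_i-A^\dagger b\|_2}{\sigma\nu}.
\]
Fix all entries of $b$ other than $b_i$. This fixes $\mu_i$. Changing $b_i$ by $h$ moves $A^\dagger b$ by at least $\nu|h|$, so the values of $b_i$ with $U_i\le t$ form a set of diameter at most $2\sigma t$. Hence $\PP_b(U_i\le t)\le t$ for all $t\ge0$, and
\[
\E_bU_i^{-1/2}\le\int_0^\infty\min\{1,t^{-2}\}\,dt=2 .
\]
Let
\[
R=\frac{\sigma^2\nu^2\exp(-\omega sK/\Gamma)}{e\,(1+mK/\Gamma)} .
\]
Proposition \ref{prop-loo} with $x=A^\dagger b$ states that $\cE_K(b)\ge R\prod_iU_i^{2w_i}$. By the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{neg-moment}
\E_b\bigl(R/\cE_K(b)\bigr)^{1/4}\le\E_b\prod_iU_i^{-w_i/2}\le\sum_iw_i\,\E_bU_i^{-1/2}\le2 .
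\end{equation}
If the method is random, then \eqref{neg-moment} holds for each realization. It also holds for the averaged error, by Jensen's inequality for the convex function $t\mapsto t^{-1/4}$. Markov's inequality now shows that $\cE_K(b)\ge\delta^4R/16$ with probability at least $1-\delta$. This proves (a), because $16e<44$.

(b) Fix a cube and apply (a) with $\delta=K^{-2}$ for each $K\ge2$. By the Borel--Cantelli lemma, almost every $b$ in the cube satisfies the bound for all large $K$. The factor in front of the exponential is the reciprocal of a polynomial in $K$, so its $K$-th root tends to one. Countably many cubes cover $\R^m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-stationary} and Proposition \ref{prop-nonlinear}}

Fix a stationary method, and let $\mathcal B$ be the Borel set of all $b$ with $\cE_K(b)\to0$. For $\pi\in[0,\infty)^m$ write $\pi^{\cI}=\prod_{i\in\cI}\pi_i$ and $Z(\pi)=\sum_{\cI}\cD(\cI)\pi^{\cI}$. When $Z(\pi)>0$, let $\E_\pi$ denote expectation for independent batches with the law $\cD(\cI)\pi^{\cI}/Z(\pi)$. We say that a polynomial $\chi(t)=\sum_j\chi_jt^j$ \emph{annihilates} a sequence $(y^k)$ if $\sum_j\chi_jy^{k+j}=0$ for all $k\ge0$. In that case every multiple of $\chi$ annihilates it as well.

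The next lemma uses the observation space from the realization theory of state-affine systems \cite{Son79}.

\begin{lemma}\label{lemma-det}
For each $b\in\mathcal B$ there is a nonzero polynomial $F_b$ in $\pi_1,\dots,\pi_m$, of total degree at most $\beta s$, with the following property. If $Z(\pi)>0$ and $F_b(\pi)\ne0$, then the sequence $\bigl(\E_\pi[x^k]-A^\dagger b\bigr)_{k\ge0}$ is annihilated by a polynomial $\chi$ with $\chi(1)\ne0$.
\end{lemma}

\begin{proof}
A \emph{word} is a finite, possibly empty, sequence of batches from the support of $\cD$. For a word $v$, let $\PP(v)>0$ be its probability, $|v|$ its length, and $z(v)$ and $x(v)$ the state and output after processing it. Let $\mathcal V$ be the span of the following functions on words:
\[
f_{y,w}(v)=\langle y,\ x(vw)-A^\dagger b\rangle,\qquad y\in\R^n,\quad w\text{ a word}.
\]
For any words $v$ and $w$,
\[
\E\,f_{y,w}(v\,\cI_0\cdots\cI_{k-1})^2\le\frac{\|y\|_2^2\ \cE_{|v|+k+|w|}(b)}{\PP(v)\,\PP(w)}\longrightarrow0\qquad(k\to\infty).
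\]
Consequently,
\begin{equation}\label{decay}
\E\,f(v\,\cI_0\cdots\cI_{k-1})\to0\qquad\text{for all }f\in\mathcal V\text{ and all words }v .
\end{equation}
Each element of $\mathcal V$ is an affine function of $z(v)$. Such functions form a space of dimension at most $s+1$ that contains the constant $1$. By \eqref{decay}, $1\notin\mathcal V$. Therefore $d:=\dim\mathcal V\le s$.

For a batch $\cI$ in the support of $\cD$, put $(S_{\cI}f)(v)=f(v\,\cI)$. Since $S_{\cI}f_{y,w}=f_{y,\cI w}$, this operator maps $\mathcal V$ into itself. Let
\[
S_\pi=\frac1{Z(\pi)}\sum_{\cI}\cD(\cI)\pi^{\cI}S_{\cI},\qquad
F_b(\pi)=\det\Bigl(\sum_{\cI}\cD(\cI)\pi^{\cI}(\mathrm{Id}-S_{\cI})\Bigr).
\]
The determinant is taken on $\mathcal V$, and it equals $1$ if $d=0$. Then $F_b$ is a polynomial of total degree at most $\beta d$. Whenever $Z(\pi)>0$,
\[
F_b(\pi)=Z(\pi)^d\det(\mathrm{Id}-S_\pi),\qquad (S_\pi^kf)(v)=\E_\pi f(v\,\cI_0\cdots\cI_{k-1}).
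\]
For $\pi=(1,\dots,1)$, \eqref{decay} shows that $1$ is not an eigenvalue of $S_\pi$. Hence $F_b$ is not the zero polynomial.

Finally, let $Z(\pi)>0$ and $F_b(\pi)\ne0$, and let $\chi$ be the characteristic polynomial of $S_\pi$. Then $\chi(1)\ne0$. With $\emptyset$ denoting the empty word,
\[
\langle y,\E_\pi[x^k]-A^\dagger b\rangle=(S_\pi^kf_{y,\emptyset})(\emptyset),
\]
so $\chi$ annihilates the sequence by the Cayley--Hamilton theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-stationary}]
Let $\beta s<m$ and $b\in\mathcal B$. Every monomial of $F_b$ omits some variable. So we can choose an index $i(b)$ such that $F_b$ does not vanish identically on the hyperplane $\pi_{i(b)}=0$.

Suppose that two distinct vectors $b,b'\in\mathcal B$ differ only in entry $i$, and that $i(b)=i(b')=i$. The product $F_bF_{b'}$ is a nonzero polynomial on the hyperplane $\pi_i=0$. Hence it is nonzero at some $\pi$ with $\pi_i=0$ and all other entries positive. We have $Z(\pi)>0$, because $p_i<1$. Under $\E_\pi$ row $i$ is never sampled, so $\E_\pi[x^k]$ is the same for $b$ and $b'$.

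Let $\chi$ and $\chi'$ be the polynomials that Lemma \ref{lemma-det} provides for $b$ and $b'$. Their product annihilates the difference of the two error sequences, which is the constant sequence $A^\dagger b-A^\dagger b'$. Since $\chi(1)\chi'(1)\ne0$, this constant is zero. That contradicts \eqref{def-nu}.

Thus each line parallel to $e_i$ contains at most one $b\in\mathcal B$ with $i(b)=i$. It follows that a grid $X_1\times\dots\times X_m$ with $|X_1|=\dots=|X_m|=N$ contains at most $mN^{m-1}$ points of $\mathcal B$. Form the sets $X_i$ from independent standard Gaussian numbers, which are almost surely distinct. Each of the $N^m$ grid points is then a standard Gaussian vector. Taking expectations shows that the Gaussian measure of $\mathcal B$ is at most $m/N$. Since $N$ is arbitrary, $\mathcal B$ is a null set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-nonlinear}]
Suppose that $z(b)=z(b')$ and $b_i\ne b_i'$. Let $b''$ be obtained from $b$ by replacing $b_i$ with $b_i'$. Then $b''$ lies in the cube, and $z(b)$ is a common fixed point for $b''$ as well. Hence $A^\dagger b=X(z(b))=A^\dagger b''$, contrary to \eqref{def-nu}. So $b\mapsto z(b)$ is a continuous injection from an open subset of $\R^m$ into $\R^s$. By invariance of domain, $s\ge m$.
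\end{proof}

\subsection{Proof of Theorems \ref{thm-upper} and \ref{thm-general} and Corollary \ref{cor-complexity}}

Write $H=A^\top A$.

\begin{lemma}\label{lemma-sweep}
Algorithm \ref{alg-sweep} takes at most $L\Theta_\ell+m+1$ steps, and at most $2L\Theta_\ell$ steps if $L\ge1$. It returns $A^\top\Xi\rho$, where $\Xi$ is a diagonal matrix of zeros and ones that depends only on the batches drawn during the sweep. For fixed $\rho$,
\[
\E\|(I-\Xi)\rho\|_2^2\le e^{-L}\|\rho\|_2^2 .
\]
\end{lemma}

\begin{proof}
All slots are occupied until a given window starts. So every window starts by step $\ell^{-1}\sum_i|W_i|$, and the sweep takes at most $\ell^{-1}\sum_i|W_i|+\max_i|W_i|$ steps. The two bounds follow from $|W_i|\le L/p_i+1$ and, for $L\ge1$, from $|W_i|\le2L/p_i$.

The first draw of row $i$ in $W_i$ adds $\rho_ia_i$ to $g$, and its other draws add zero. Thus $\Xi_{ii}$ indicates that row $i$ is drawn during $W_i$, and $\PP(\Xi_{ii}=0)=(1-p_i)^{|W_i|}\le e^{-L}$.
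\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
The state $(g,\bar r)$ has $n+\ell=s$ entries, and its update has the form \eqref{iteration}. By Lemma \ref{lemma-sweep}, the sweep ends within $K$ steps; afterwards the state is left unchanged. The error is $x^K-A^\dagger b=-A^\dagger(I-\Xi)b$, and the same lemma gives the stated bound.
\end{proof}

\begin{lemma}\label{lemma-solve}
Let $y\in\Range(A^\top)$ and $d^*=H^\dagger y$. For each $j\ge0$, the procedure $\Solve_j(y)$ takes at most $2^j(N+8j\Theta_\ell)$ steps. Its output lies in $\Range(A^\top)$ and satisfies
\[
\E\|A(\Solve_j(y)-d^*)\|_2^2\le\varepsilon_j^2\,\|Ad^*\|_2^2 .
\]
\end{lemma}

\begin{proof}
Every vector computed is a linear combination of $y$ and the rows of $A$, so it lies in $\Range(A^\top)$.

Let $j=0$. Put $B=a_ia_i^\top/p_i$ for the sampled row $i$. Then $\E B=H$ and $\E\|Bv\|_2^2\le L_{\cD}\|Av\|_2^2$ for all $v$. The error $v^k=d^k-d^*$ obeys
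\[
v^{k+1}=v^k-\alpha\bigl(Bv^k+(B-H)d^*\bigr).
\]
Since $\E\|(B-H)d^*\|_2^2\le\E\|Bd^*\|_2^2$, we obtain
\[
\E\|v^{k+1}\|_2^2\le\E\|v^k\|_2^2-2\alpha(1-\alpha L_{\cD})\,\E\|Av^k\|_2^2+2\alpha^2L_{\cD}\|Ad^*\|_2^2 .
\]
Here $2(1-\alpha L_{\cD})\ge1$ and $\|v^0\|_2^2\le\|Ad^*\|_2^2/\sigma_{\min}^2(A)$. Summing over $k<N$ and using convexity gives
\[
\E\|A(\Solve_0(y)-d^*)\|_2^2\le\Bigl(\frac1{\alpha N\sigma_{\min}^2(A)}+2\alpha L_{\cD}\Bigr)\|Ad^*\|_2^2\le\Bigl(\frac1{72}+\frac1{72}\Bigr)\|Ad^*\|_2^2 .
\]
This is the claim, since $\varepsilon_0=1/6$.

Now assume the lemma for $j$. The procedure is linear in $y$, so we may suppose that $\|Ad^*\|_2=1$. For a random vector $v$, write $[v]=(\E\|Av\|_2^2)^{1/2}$. The first call gives $[d-d^*]\le\varepsilon_j$, and hence $[d]\le1+\varepsilon_j$. Since $d\in\Range(A^\top)$,
\[
H^\dagger y'=d^*-d+\zeta,\qquad\text{where}\quad\zeta=A^\dagger(I-\Xi)Ad .
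\]
The sweep uses fresh samples and $\|AA^\dagger\|_2\le1$. So Lemma \ref{lemma-sweep} gives $[\zeta]\le\varepsilon_j^2(1+\varepsilon_j)$. The error of the result is $\bigl(\Solve_j(y')-H^\dagger y'\bigr)+\zeta$. Applying the induction hypothesis conditionally on $y'$, we find
\[
[\Solve_{j+1}(y)-d^*]\le\varepsilon_j(\varepsilon_j+[\zeta])+[\zeta]\le\varepsilon_j^2\bigl(1+(1+\varepsilon_j)^2\bigr)\le3\varepsilon_j^2=\varepsilon_{j+1}.
\]
Finally, $1\le4\log(1/\varepsilon_j)\le8\cdot2^j$, so the sweep takes at most $16\cdot2^j\Theta_\ell$ steps. Adding the two recursive calls gives at most $2^{j+1}(N+8(j+1)\Theta_\ell)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-general}]
The order of the operations depends only on the step counter, and each operation is affine in the stored numbers. Each of the levels $1,\dots,J$ holds a right-hand side and a partial solution. Level $0$ holds a right-hand side, an iterate, and a running average. At most one sweep is active at a time, and it needs $n+\ell$ registers. The total is $\ell+(2J+4)n$. The number of steps is at most
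\[
2\Theta_\ell\log(4/\varepsilon)+2^J(N+8J\Theta_\ell),
\]
which has the stated order because $2^J\le2\log_2(1/\varepsilon)$.

The first sweep returns $y=A^\top\Xi b$. Thus $H^\dagger y=A^\dagger\Xi b$ and $\|AH^\dagger y\|_2\le\|b\|_2$. By Lemmas \ref{lemma-sweep} and \ref{lemma-solve}, and since $\varepsilon_J\le\varepsilon/3$,
\[
\bigl(\E\|A(\hat x-A^\dagger b)\|_2^2\bigr)^{1/2}\le\varepsilon_J\|b\|_2+\frac{\sqrt\varepsilon}2\|b\|_2\le\sqrt\varepsilon\,\|b\|_2 .
\]
As $\hat x-A^\dagger b\in\Range(A^\top)$, this implies \eqref{accuracy}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-complexity}]
We have $\|A\|_2^2\le\|A\|_F^2=m$, so $\nu\ge1/m$ by \eqref{def-nu}. On the cube $[-1,1]^m$, the right-hand side of \eqref{accuracy} is at most $\varepsilon\kappa$. Put $t=sK/(m-1)^2$. Then
\[
1+\frac{mK}\Gamma=1+\frac{t(m-1)}s\le m(1+t)\le me^t .
\]
Apply Theorem \ref{thm-lower}(a) with $\sigma=1$ and $\delta=1/3$. Some $b$ in the cube satisfies both that bound and \eqref{accuracy}, so
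\[
\varepsilon\kappa\ge\frac{e^{-2t}}{3564\,m^3}.
\]
The assumption on $\varepsilon$ gives $e^{2t}\ge\varepsilon^{-1/2}$, which is the stated lower bound. For the upper bound, $\ell=\lfloor s/2\rfloor$ gives $\Theta_\ell=m^2/\ell+m=O(m^2/s)$, and Theorem \ref{thm-general} applies with $L_{\cD}=m$.
\end{proof}

\end{document}
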